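# Heterogeneous Multi-player Multi-armed Bandits: Single-Player Regret per Player at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized heterogeneous multi-player multi-armed bandits (MP-MAB) with $M$ players, $K$ arms and collision sensing. Utilities may be arbitrarily correlated, and several matchings may be optimal. We propose TACIT (*Tie-Aware Coordination by Implicit Testing*). At every horizon, its regret is at most the sum of the minimax regrets of $M$ separate $K$-armed bandits, each with that player's own gap, up to a factor $O(\log^3K)$ and an additive $O(M^2K\log^3K)$. A lower bound shows that this sum is unavoidable, even for a central controller, for every profile of gaps up to $1/8$ when $K\ge2M$. Compared with BEACON (Shi et al., 2021), both the exploration and the communication terms improve by a factor $M$ up to logarithms of $K$, and $\sqrt{\log T}$ disappears from the problem-independent bound. The main tool is a sensitivity theorem for assignment problems with ties.

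## 1 Introduction

In cognitive radio, devices learn which channels to use while interfering with one another. MP-MAB models this situation. In its heterogeneous variant, the quality of an arm depends on the player, so the players must learn a maximum-weight matching.

To our knowledge, the best finite-time guarantee under arbitrary correlations is that of BEACON (Shi et al., 2021):

$$
R(T)=\tilde O\Big(\sum_e\frac{M\log T}{\Delta^e}+M^2K\log T\Big)=\tilde O\Big(\frac{M^2K\log T}{\Delta_{\min}}\Big).\tag{1}
$$

Here $\Delta^e$ is the least positive gap of a matching containing the player–arm pair $e$, and $\tilde O$ hides logarithms of $K$. BEACON also has regret $O(M\sqrt{KT\log T})$. These results leave two questions.

- **How hard is the problem at a finite horizon?** Bound (1) was declared optimal by comparison with Kveton et al. (2015). Their lower bound concerns a family of disjoint paths, which is not the family of matchings. Moreover, the full version of (1) contains a term of order $M^4K^2\log K$.
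- **How much must the players communicate?** The term $M^2K\log T$ would dominate any improved exploration bound when gaps are large. Ties are the difficult case, since many pairs are then sampled forever.

Our answers use the function

$$
\Psi_T(\delta)=\begin{cases}\sqrt{KT},&\delta\le\sqrt{K/T},\\[2pt]
\dfrac K\delta\Big(1+\ln\big(\delta\sqrt{T/K}\big)\Big),&\delta>\sqrt{K/T}.\end{cases}
$$

It is nonincreasing in $\delta$ and nondecreasing in $T$. For $T\ge K$ and $\delta\le1/8$, it is the familiar minimax rate of one $K$-armed bandit with gap at least $\delta$. The contributions are as follows.

- We give each player a gap $\Delta_m\ge\Delta_{\min}$ and prove regret $\tilde O\big(\sum_m\Psi_T(\Delta_m)+M^2K\big)$ for all $T$. No further terms are hidden. The algorithm runs in polynomial time and knows only $K$.
- We prove a corresponding finite-time lower bound.
- We show that every assignment problem admits large simultaneous perturbations of its weights that create no new optimal matching.
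- We give a protocol in which players explore tied matchings without instructions. The leader intervenes only to veto a matching.

## 2 Problem Formulation

We use the linear-reward model of Shi et al. (2021), with $K\ge2$ arms, $M\le K$ players and horizon $T\ge2$.

**Individual Outcomes.** The utility matrices $X(t)\in[0,1]^{M\times K}$ are i.i.d. over time with mean $\mu$. Entries of one matrix may be dependent. At time $t$, player $m$ pulls an arm $k$. She receives $X_{m,k}(t)$ if nobody else pulls it, and zero otherwise.

**Feedback Model.** Each player observes her own outcome and whether she collided. The players start together and know $K$. They do not know $M$, $T$ or any gap.

**Matchings.** For notation only, add $K-M$ *dummy* players. Their means, estimates, confidence radii and weights $w$ are all zero. A *matching* is a perfect matching of the resulting complete bipartite graph. A pair $e=(m,k)$ is *real* if $m$ is not a dummy.

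Write $x(S)=\sum_{e\in S}x_e$, $V_*=\max_S\mu(S)$ and $\Delta(S)=V_*-\mu(S)$. Let $\Delta_{\min}$ be the least positive value of $\Delta(S)$, or $2$ if there is none.

**Regret Definition.** $R(T)$ is $TV_*$ minus the expected sum of all outcomes up to time $T$. Throughout, $C$ and $c$ are positive universal constants whose values may change.

## 3 The TACIT Algorithm

### 3.1 Algorithm Structure and Key Ideas

An orthogonalization procedure (Appendix A) seats the players on distinct arms and tells everyone the set of seats. This determines $M$, the players' indices and a leader.

The players then run stages $i=0,1,\dots$. Stage $i$ lasts exactly $T_i=2^{2^i}$ steps, and unfinished work is abandoned when it ends. Each stage has two phases.

1. In the **public phase**, all statistics are broadcast. This phase finds a set $E$ of pairs that could belong to an optimal matching.
2. In the **quiet phase**, statistics go only to the leader. By default, the players act as if all matchings within $E$ were tied. Their choice then depends only on sample counts, which everyone knows. The leader vetoes a choice that her statistics do not justify.

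### 3.2 Two-Phase Exploration

Each phase starts with fresh statistics. Let $N_e$ count the exploration steps of the phase that used the real pair $e$. Its *level* is $\ell_e=\lfloor\log_4\max\{N_e,1\}\rfloor$.

Set $\tilde\mu_{e,0}=0$. For $\ell\ge1$, let $\tilde\mu_{e,\ell}$ be the mean of the first $4^\ell$ exploration samples, rounded down to a multiple of $2^{-\ell}$. The current estimate and radius are

$$
\tilde\mu_e=\tilde\mu_{e,\ell_e},\qquad b_e=5\cdot2^{-\ell_e}\sqrt{\Lambda_e}.
$$

In the public phase, $\Lambda_e=L:=\ln(KT_i)$. At the $t$-th exploration step of the quiet phase, $\Lambda_e=\ln(KH/4^{\ell_e})$, where $H$ is the least power of two with $H\ge t$. In both cases $\Lambda_e\ge\ln2$.

Let $\mathcal S(E)$ be the set of matchings contained in $E$. During the public phase, $E$ consists of all pairs. Call $S\in\mathcal S(E)$ *admissible* if

$$
(\tilde\mu+b)(S'\setminus S)\le(\tilde\mu+3b)(S\setminus S')\quad\text{for all }S'\in\mathcal S(E).\tag{2}
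$$

Every maximizer of $\tilde\mu+3b$ over $\mathcal S(E)$ is admissible. All players break ties by the same deterministic rule.

> **Algorithm 1. One stage of TACIT**, with $\epsilon=K^{-6}/16$.
>
> *Public phase*
>
> 1. Compute a matching $S$ maximizing $(\tilde\mu+3b)(S)$.
> 2. If $b(S)>\epsilon$, explore $S$ for one step, broadcast a report for each pair whose level rose, and return to line 1.
> 3. Let $E$ be the union of all matchings whose $\tilde\mu$-value is within $4\epsilon$ of the maximum. Reset the statistics.
>
> *Quiet phase: repeat the following epoch*
>
> 4. Everyone computes a maximizer $S$ of $b(S)$ over $\mathcal S(E)$.
> 5. The leader broadcasts $0$ if $S$ is admissible. Otherwise she *vetoes*: she broadcasts $1$ and a maximizer of $\tilde\mu+3b$ over $\mathcal S(E)$, which replaces $S$.
> 6. Explore $S$ until a level or $H$ changes. Report each new level's estimate to the leader.

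Every explored matching is publicly known, and hence so are the counts and epoch boundaries. Line 3 takes $O(K^2)$ assignment computations. Test (2) takes one, with weights $\tilde\mu+b+2b\mathbf 1_S$.

### 3.3 Implicit Communication

While communicating, the players occupy a known *rest matching*. This is the seating in the public phase and a fixed member of $\mathcal S(E)$ in the quiet phase.

Following Boursier and Perchet (2019), a player sends $1$ by pulling the receiver's arm and sends $0$ by staying put. Disjoint pairs of players can do this simultaneously. Doubling the informed set therefore broadcasts a bit in $\lceil\log_2M\rceil$ steps, using $M-1$ transmissions.

Any step costs at most $M$ regret. If the rest matching is optimal, each transmitted $1$ costs at most $2$, and zeros are free.

Reports use the differential coding idea of Shi et al. (2021). On reaching level $\ell$, the owner of $e$ sends the integer $q=2^\ell(\tilde\mu_{e,\ell}-\tilde\mu_{e,\ell-1})$. It is encoded as a sign bit, $|q|$ ones and a zero. Pending reports are sent in player order.

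In the quiet phase, a follower sends her report in windows of $M$ steps, padding the last window with zeros. After each window she broadcasts $1$ if another follows, and $0$ otherwise. This keeps the other players synchronized. The leader's own reports take no steps in this phase.

## 4 Theoretical Analysis

Let $E_*$ be the union of all optimal matchings. Call the connected components of the bipartite graph $E_*$ *blocks*. For a block $B$, define

$$
\Delta_B=\min\big(\{2\}\cup\{\Delta^e:\ e\notin E_*\text{ has an endpoint in }B\}\big).
$$

The gap $\Delta_m$ of a real player is the gap of her block. We have $\min_m\Delta_m=\Delta_{\min}$ (Appendix B). With a unique optimal assignment, $\Delta_m$ is the least loss caused by moving player $m$ to another arm. Sums over $m$ in the following statements range over real players.

**Theorem 1.** *For every instance and every $T\ge2$, TACIT satisfies*

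$$
R(T)\le C\ln^3K\,\Big(\sum_m\Psi_T(\Delta_m)+M^2K\Big).
$$

Each player passes from the square-root regime to the logarithmic regime at her own horizon. For example, suppose one gap is arbitrarily small and the others are constant. Theorem 1 gives $\tilde O(\sqrt{KT}+MK\log T+M^2K)$, whereas BEACON's bounds give only $O(M\sqrt{KT\log T})$.

The problem-independent bound has a smaller logarithmic factor.

**Theorem 2.** *For every instance and every $T\ge2$, TACIT satisfies*

$$
R(T)\le CM\sqrt{KT\ln K}+CM^2K\ln^3K.
$$

The sum in Theorem 1 is necessary.

**Theorem 3.** *Let $T\ge K$, and fix any policy, possibly centralized.*

*(a) If $K\ge2M$ and $\delta_1,\dots,\delta_M\in(0,1/8]$, some instance with $\Delta_m\ge\delta_m$ for all $m$ has $R(T)\ge c\sum_m\Psi_T(\delta_m)$.*

*(b) For any $M\le K$ and $\delta\in(0,1/8]$, some instance with $\Delta_{\min}\ge\delta$ has $R(T)\ge cM\Psi_T(\delta)$.*

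*The instances have independent Bernoulli utilities.*

**Remarks.** The additive $M^2K$ in Theorem 1 comes only from orthogonalization and communication. The proofs therefore determine the centralized minimax regret of the classes in Theorem 3, within $O(\ln^3K)$, at every $T\ge K$. They determine the decentralized minimax regret within the same factor whenever $\sum_m\Psi_T(\delta_m)\ge M^2K$.

*Table 1. Terms of the regret bounds, without constants or logarithms of $K$.*

| | Exploration | Communication | Independent of $T$ | Problem-independent |
|---|---|---|---|---|
| BEACON | $M^2K\log T/\Delta_{\min}$ | $M^2K\log T$ | $M^4K^2$ | $M\sqrt{KT\log T}$ |
| TACIT | $\sum_m\Psi_T(\Delta_m)$ | $MK\log T$ † | $M^2K$ | $M\sqrt{KT}$ |
| Lower bound (Theorem 3) | $\sum_m\Psi_T(\Delta_m)$ | – | – | $M\sqrt{KT}$ |

† Plus a term dominated by the exploration bound.

## 5 Tolerances of the Assignment Problem

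**Definition 1.** A matrix $w\ge0$ is a *tolerance* if, for every matching $S$, some optimal matching $S^*$ satisfies $w(S\setminus S^*)\le\Delta(S)$.

The matching $S^*$ may depend on $S$. Lowering entries of a tolerance leaves a tolerance. In the regret analysis, a pair stops being charged once its radius falls below $w_e/12$, so we want $\sum_e1/w_e$ to be small. Put $J=1+\lfloor\log_2M\rfloor$.

**Theorem 4.** *Let $\tau\ge0$, and suppose $W=\{m:\Delta_m>\tau\}$ is nonempty. Put $Z=\sum_{m\in W}1/\Delta_m$. There is a tolerance $w$ with*

$$
\sum_{m\in W}\sum_{k=1}^K\frac1{w_{m,k}}\le272\,J^2KZ.
$$

Let $\Gamma$ be the infimum of $\sum_{e\text{ real}}1/w_e$ over all tolerances.

**Theorem 5.** *For every instance and every $T\ge2$, TACIT satisfies*

$$
R(T)\le C(\Gamma+MK)\ln T+CM^2K\ln^3K,\qquad
\Gamma\le\min\Big\{\sum_{e\text{ real}}\frac M{\Delta^e},\ 272J^2\sum_m\frac K{\Delta_m}\Big\}.
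$$

By the first bound on $\Gamma$, this guarantee is never worse than the full version of (1), up to a universal constant. The second bound gives $\tilde O(MK\log T/\Delta_{\min}+M^2K)$. In particular, there is no $\Omega(M^2K\log T/\Delta_{\min})$ lower bound for matchings.

## 6 Discussions

Three questions remain open.

- **The additive term.** We do not know whether $M^2K$ is necessary. It matters when $\sum_m\Psi_T(\Delta_m)<M^2K$.
- **Sharper bounds.** A factor $O(\ln^3K)$ separates the upper and lower bounds. For $K<2M$, the lower bound covers only a common gap.
- **Nonlinear rewards.** Theorem 4 uses linear programming duality, and we make no claim about the general rewards of Shi et al. (2021).

The constants and the threshold $\epsilon$ were chosen for ease of proof. We have not evaluated TACIT empirically.

## 7 Related Works

**Decentralized MP-MAB.** The closest work is Shi et al. (2021), which improved on Boursier et al. (2020). We take from it the use of optimism with geometrically spaced differential reports. Our orthogonalization adapts Rosenski et al. (2016) and Wang et al. (2020). The latter also uses a leader who communicates only when the plan must change, in the homogeneous setting. Boursier and Perchet (2024) survey the area. Recent work treats adversarial rewards (Gan, 2026) and asynchronous players (Arroues-Paykin et al., 2026).

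**Combinatorial MAB.** CUCB (Chen et al., 2013; Kveton et al., 2015) gives the centralized bound $O(M^2K\log T/\Delta_{\min})$. With independent utilities, the leading term improves to $\tilde O(MK\log T/\Delta_{\min})$ (Combes et al., 2015; Degenne and Perchet, 2016). Asymptotically optimal algorithms are also known in that case (Cuvelier et al., 2021).

For a unique optimum, Zimmert et al. (2019) use a variational constant closely related to $\Gamma$. Their general estimate of it is $O(M^2K/\Delta_{\min})$ here. Our quiet-phase radii follow MOSS (Audibert and Bubeck, 2009), which Ye et al. (2025) extend to semi-bandits. Subtracting the gap in (10) is the reverse amortization of Wang and Chen (2017). Theorem 3 uses the standard change-of-measure method (Lattimore and Szepesvári, 2020).

**Sensitivity analysis.** Simultaneous perturbations were studied by Wendell (1985) for linear programs and by Michael et al. (2020) for assignments. Jagadeesan et al. (2021) use dual prices in a gap-dependent analysis of matching markets with a unique optimum. Our recursive splitting resembles the unbreakable decompositions of Cygan et al. (2014).

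## 8 Conclusion

Up to logarithms of $K$ and a coordination cost independent of $T$, heterogeneous players can learn a matching as cheaply as they could learn separate bandits. This holds at finite horizons, with correlated utilities and with ties.

## A Orthogonalization Procedure

The players repeat rounds of $2K$ steps. Seated players always stay on their seats. In the first $K$ steps of a round, each unseated player pulls uniformly random arms and takes as her seat the first arm on which she does not collide. In the last $K$ steps, each unseated player sweeps all arms.

If anyone is unseated, every seated player sees a collision during the sweep. Otherwise nobody does. All players therefore agree on when to stop.

Next, label the arms $0,\dots,K-1$. At step $j=0,\dots,K-1$, the player seated at $a$ pulls $\min\{a,a'\}$, where $a'\equiv j-a\pmod K$. She collides exactly when $a'\ne a$ is a seat. Everyone thus learns all seats.

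An unseated player succeeds in each attempt with probability at least $1/K$. More than $r$ rounds are needed with probability at most $Me^{-r}$. The expected regret of the procedure is therefore at most $CMK\ln K$.

## B Proof for Theorem 4

A *slack matrix* is a matrix $\sigma_{m,k}=u_m+v_k-\mu_{m,k}\ge0$ that vanishes on $E_*$. Assignment duality supplies one, say $\sigma^0$. Every slack matrix satisfies $\sigma(S)=\Delta(S)$. In particular, all matchings within $E_*$ are optimal. Each block has equally many players and arms, counting dummies.

We first check that $\min_m\Delta_m=\Delta_{\min}$. Matchings are connected by swaps, each changing the value by at most $2$. Hence $\Delta_{\min}\le2$, and $\Delta_m\ge\Delta_{\min}$ for all $m$. Conversely, a matching of gap $\Delta_{\min}$ contains a pair outside $E_*$. If its player is a dummy, its arm goes to a real player in every optimal matching, since dummies are interchangeable. In either case, the pair touches the block of a real player.

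**Step I: Cycles between blocks.** Form a directed multigraph on the blocks. Each $(m,k)\notin E_*$ gives an arc of length $\sigma^0_{m,k}$ from the block of $m$ to the block of $k$. Loops are allowed. Let $d$ denote shortest-path distance, with players and arms standing for their blocks.

**Lemma 1.** *Every simple directed cycle through $B$ has length at least $\Delta_B$.*

*Proof.* Start with the average of all optimal matchings, which is positive exactly on $E_*$. Add a small $\eta>0$ to each pair on the cycle. In each visited block, join the entering arm to the leaving player by a path in $E_*$. Add $-\eta,+\eta,\dots,-\eta$ along that path.

The result is doubly stochastic, so it is a mixture of matchings by Birkhoff's theorem. Its mean gap is $\eta$ times the cycle's length. If $e$ is the arc leaving $B$, the matchings containing $e$ have total weight $\eta$. The mean gap is thus at least $\eta\Delta^e\ge\eta\Delta_B$. ∎

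For a matching $S$, let $h_B$ count the players of $B$ whose pair lies outside $E_*$. Equally many arms of $B$ have this property. Thus $S\setminus E_*$ decomposes into simple directed cycles, of which $h_B$ pass through $B$. Lemma 1 gives

$$
h_B\Delta_B\le\Delta(S).\tag{3}
$$

**Step II: Weights outside $E_*$.** For $a\in W$, define

$$
\sigma^a_{m,k}=\tfrac12\big[d(a,m)+\sigma^0_{m,k}-d(a,k)\big]+\tfrac12\big[\sigma^0_{m,k}+d(k,a)-d(m,a)\big].
$$

Both brackets are nonnegative and vanish on $E_*$, so $\sigma^a$ is a slack matrix. If $m,a\in W$ and $(m,k),(a,k)\notin E_*$, then

$$
\sigma^a_{m,k}+\sigma^m_{a,k}\ge\tfrac12\max\{\Delta_m,\Delta_a\}.\tag{4}
$$

Indeed, if the blocks of $m$ and $a$ differ, the two first brackets sum to at least $d(a,m)+d(m,a)$. The corresponding closed walk contains a simple cycle through each of the two blocks, so Lemma 1 applies. If the blocks coincide, each second bracket is at least $\Delta_m$, again by Lemma 1.

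Take the convex combination $\sigma=\sum_{a\in W}\sigma^a/(Z\Delta_a)$. Fix an arm $k$ and a set $I\subseteq W$ of $j$ players whose pairs with $k$ lie outside $E_*$. By (4),

$$
\sum_{m\in I}\sigma_{m,k}\ge\frac12\sum_{m,a\in I}\frac{\sigma^a_{m,k}+\sigma^m_{a,k}}{Z\max\{\Delta_m,\Delta_a\}}\ge\frac{j^2}{4Z}.
$$

The $j$-th smallest such entry of column $k$ is therefore at least $j/(4Z)$. Set $w_{m,k}=\sigma_{m,k}/2$ for $m\in W$ and $(m,k)\notin E_*$. Since $\sum_{j\le M}1/j\le J$, these pairs contribute at most $8JKZ$ to $\sum1/w_e$. Set $w=0$ on all rows outside $W$.

**Step III: Weights inside $E_*$.** Fix a block $B$ meeting $W$, with $M_B$ real players and $K_B$ arms. All its real players belong to $W$. Give mass $1$ to each real player, $0$ to each dummy, and $M_B/K_B$ to each arm. The total mass is $2M_B$. Neighbors below are neighbors in $E_*$.

Call a vertex set $A\subseteq B$ *closed* if it contains all neighbors of its players. Its *order* $F(A)$ is its number of arms minus its number of players. Since $B$ has a perfect matching, $F(A)\ge0$. For any matching $S$,

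$$
\#\{e\in S\cap E_*:\ e\text{ has exactly one endpoint in }A\}\le F(A)+h_B.\tag{5}
$$

To see this, note that each such pair has its arm in $A$, and that $S\cap E_*$ matches all but at most $h_B$ players of $A$ to arms of $A$.

For each *scale* $j\in\{1,2,4,\dots\}$ with $j\le M_B$, build a tree of *cells* with root $B$. A closed set $A$ *splits* a cell $Q$ if both $Q\cap A$ and $Q\setminus A$ have mass at least $j$. If such a set exists, choose one, $A_Q$, of least order, and make these two parts the children of $Q$. Every cell has mass at least $j$. There are thus at most $2M_B/j$ internal cells and $4M_B/j$ cells in total.

For a real pair $e\in E_*$ in $B$, let $Q_j(e)$ be the smallest cell containing both endpoints. Call $e$ *$j$-thin* if the neighbors in $Q_j(e)$ of one of its endpoints have mass less than $j$.

At most $2jK_B$ pairs are $j$-thin. Indeed, the cells containing a vertex $v$ form a chain. Take the largest one in which the neighbors of $v$ have mass less than $j$. It contains every pair that is thin because of $v$. An arm therefore accounts for at most $j$ real pairs, and a real player for at most $jK_B/M_B$.

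Put $\omega=1/(44JZ)$. The *class* of $e$ is the largest scale $j$ at which it is not $j$-thin, and we set $w_e=\omega j$. If there is no such scale, its class is $0$ and $w_e=\omega$.

Class $0$ has at most $2K_B$ pairs. Class $j\ge1$ has at most $4jK_B$ pairs, because either its members are $2j$-thin or $M_B<2j$. Hence $B$ contributes at most $6JK_B/\omega$ to $\sum1/w_e$. Together with Step II, the total is at most

$$
8JKZ+264J^2KZ\le272J^2KZ.
$$

**Step IV: A matching $S$ maximizing $\mu+w\mathbf 1_S$ is optimal.** Take an optimal dual solution for these perturbed weights, and subtract the dual solution defining $\sigma$. This gives real *heights* $\pi$ on all vertices such that

$$
\sigma_e+\pi_m-\pi_k\ge0\quad\text{for all }e=(m,k),\qquad
\sigma_e+\pi_m-\pi_k=w_e\quad\text{for }e\in S.\tag{6}
$$

Fix a block $B$. By (6), every set $A_\theta=\{v\in B:\pi_v\le\theta\}$ is closed. Each $e=(m,k)\in S\cap E_*$ in $B$ has an interval $I_e=[\pi_k,\pi_m)$ of length $w_e$. Let $c_B(\theta)$ count the intervals containing $\theta$, and put $F_B(\theta)=F(A_\theta)$.

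The integral of $F_B$ is the sum of the players' heights in $B$ minus the sum of its arms' heights. Summing the equalities in (6) therefore gives

$$
\Delta(S)=w(S\setminus E_*)+\sum_B\int\big(c_B-F_B\big)\,d\theta.\tag{7}
$$

The first term is at most $\sigma(S)/2=\Delta(S)/2$. Blocks not meeting $W$ contribute at most zero.

For a block meeting $W$, put $h=h_B$ and $x=(c_B-F_B)_+$. By (5), $x\le h$. We claim that

$$
\int x\,d\theta\le11JM_B\,\omega h.\tag{8}
$$

We may assume $h\ge1$. Divide $x(\theta)$ equally among the intervals containing $\theta$. A positive share equals $x/(F_B+x)$, which is at most $h/(F_B(\theta)+h)\le1$. Since $S$ has at most $M_B$ real pairs in $B$, class $0$ receives at most $M_B\omega$ in total.

Fix a class $j\ge1$. For each cell $Q$ at scale $j$, define

$$
\alpha_Q=\min\{\theta:\operatorname{mass}(Q\cap\{\pi\le\theta\})\ge j\},\qquad
\beta_Q=\max\{\theta:\operatorname{mass}(Q\cap\{\pi\ge\theta\})\ge j\}.
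$$

Call $\theta$ *exceptional* if it lies in $[\alpha_Q-\omega j,\alpha_Q)\cup[\beta_Q,\beta_Q+\omega j)$ for some $Q$. The exceptional values have measure at most $8M_B\omega$. They contribute at most $8M_B\omega h$ to the shares of class $j$.

Now let $e=(m,k)\in S$ have class $j$, put $Q=Q_j(e)$, and let $\theta\in I_e$ be nonexceptional. The neighbors of $m$ have height at most $\pi_m$, and those of $k$ have height at least $\pi_k$. Since $e$ is not $j$-thin, $\alpha_Q\le\pi_m$ and $\beta_Q\ge\pi_k$. Thus $\alpha_Q-\omega j\le\theta<\beta_Q+\omega j$. As $\theta$ is nonexceptional, $\alpha_Q\le\theta<\beta_Q$.

It follows that $A_\theta$ splits $Q$. Hence $Q$ is internal and $F(A_Q)\le F_B(\theta)$. Moreover, $e$ has exactly one endpoint in $A_Q$, because no child of $Q$ contains both.

By (5), each internal cell $Q$ arises in this way from at most $F(A_Q)+h$ pairs. The nonexceptional share of each pair integrates to at most $\omega jh/(F(A_Q)+h)$. Summing over internal cells gives at most $2M_B\omega h$. Each of the at most $J$ scales thus contributes at most $10M_B\omega h$, which proves (8).

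Combining (3), (7) and (8) yields

$$
\Delta(S)\le\tfrac12\Delta(S)+11J\omega\,\Delta(S)\sum_{B\text{ meeting }W}\frac{M_B}{\Delta_B}=\tfrac34\Delta(S).
$$

So $\Delta(S)=0$.

**Step V: The matrix $w$ is a tolerance.** Given any $S$, choose $S'$ minimizing $\Delta(S')+w(S\setminus S')$. For every $S''$ we have $w(S\setminus S'')\le w(S\setminus S')+w(S'\setminus S'')$. Minimality then gives

$$
\Delta(S')\le\Delta(S'')+w(S'\setminus S'').
$$

This says that $S'$ maximizes $\mu+w\mathbf 1_{S'}$, so $S'$ is optimal by Step IV. Comparing $S'$ with the candidate $S$ gives $w(S\setminus S')\le\Delta(S)$. ∎

## C Proofs for Theorems 1, 2 and 5

We first state the complete bound for one stage.

**Theorem 6.** *Fix a stage $i$ and an integer $n$ with $2\le n\le T_i\le n^2$. Let $w$ be a tolerance that is positive on the rows of a set $W$ of real players. Put $\chi=\mathbf 1\{\Delta_{\min}\le K^{-6},\ n\ge K^{12}\}$. The expected regret of the first $n$ steps of the stage is at most $C(U_e+U_c)$, where*

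$$
\begin{aligned}
U_e&=\sum_{m\in W}\sum_k\frac{\ln(K+nw_{m,k}^2)}{w_{m,k}}+(M-|W|)\sqrt{Kn\ln K}+\min\Big\{\sqrt n,\frac1{\Delta_{\min}}\Big\},\\
U_c&=(MK+\chi K^5)\ln n+M^2K\ln K\,\ln(KL).
\end{aligned}
$$

*Proof.* Split the regret into three parts. Failure of a public-phase confidence interval contributes at most $1\le2U_e$ (Section C.1). Outside this event, communication contributes at most $CU_c$ (Lemma 5), and exploration contributes at most $CU_e$ (Lemma 6). ∎

**Summing over stages.** For each stage that starts by time $T$, apply Theorem 6 with $n_i=\min\{T_i,T\}$. This is allowed because $T_0=2$ and $T_i=T_{i-1}^2$. We have

$$
\sum_i\ln n_i\le C\ln T,\qquad\sum_i\sqrt{n_i}\le C\sqrt T,\qquad\sum_i\Psi_{n_i}(\delta)\le C\Psi_T(\delta).
$$

For the third inequality, with $\delta\le2$, the last stage contributes at most $\Psi_T(\delta)$. Earlier stages in the square-root regime contribute at most $C\sqrt{K\min\{T,K/\delta^2\}}$. A single earlier stage in the logarithmic regime contributes at most $\Psi_T(\delta)$. If there are several, ending with stage $I$, they contribute at most $C2^IK/\delta$. The difference of their last two terms shows that $\Psi_T(\delta)\ge c2^IK/\delta$.

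Put $y=2+\ln T$. The last terms of $U_c$ sum to at most $CM^2K\ln K(\ln K+\ln y)\ln y$. Considering $y\le K^4$ and $y>K^4$ separately bounds this by $C(M^2K\ln^3K+MKy)$. Thus

$$
\sum_iU_c\le C\big(MK\ln T+M^2K\ln^3K\big)+\sum_i\chi_iK^5\ln n_i.
$$

**Proof for Theorem 1.** Take $W=\{m:\Delta_m>\sqrt{K/n}\}$. If it is empty, use $w=0$. Otherwise use Theorem 4 and cap the entries of $w$ at $M/Z$. This adds at most $KZ$ to $\sum1/w_e$. Since $1/Z\le\Delta_m$ for $m\in W$, the first term of $U_e$ is at most

$$
CJ^2KZ\ln\Big(K+\frac{nM^2}{Z^2}\Big)
\le CJ^2\sum_{m\in W}\frac K{\Delta_m}\ln(K+nM^2\Delta_m^2)
\le C\ln^3K\sum_{m\in W}\Psi_n(\Delta_m).
$$

Players outside $W$ have $\Psi_n(\Delta_m)=\sqrt{Kn}$, which covers the second term. The third is at most $\Psi_n(\Delta_{\min})$.

If $\chi=1$, then $\Psi_n(\Delta_{\min})\ge\Psi_n(K^{-5})\ge K^6\ln n/24$, which covers $\chi K^5\ln n$. Finally, $K\ln T\le4\Psi_T(2)+K\ln K$ and $\Delta_m\le2$, which covers $MK\ln T$. Sum over stages and add the orthogonalization cost. ∎

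**Proof for Theorem 2.** Take $w=0$ and $W=\emptyset$. Use $\chi K^5\ln n\le n^{5/12}\ln n\le C\sqrt n$ and $K\ln T\le K\ln K+\sqrt{KT}$, and sum as before. ∎

**Proof for Theorem 5.** Stages with $n_i<K$ cost at most $CMK$ altogether. For the other stages, let $W$ contain all real players, and cap a positive tolerance at $1$. Taking the infimum over tolerances bounds the first term of $U_e$ by $2(\Gamma+MK)\ln n$.

Applying Definition 1 to a matching of gap $\Delta_{\min}$, if one exists, shows that $1/\Delta_{\min}\le\Gamma+1$. This covers the last term of $U_e$, and also $\chi K^5\le1/\Delta_{\min}$. Summing proves the regret bound.

The matrix $w_e=\Delta^e/M$ is a tolerance, where $w_e$ may be arbitrarily large if no suboptimal matching contains $e$. This gives the first bound on $\Gamma$. Theorem 4 with $\tau=0$ gives the second. ∎

### C.1 Estimates and Radii

Condition on the start of a phase. The successive samples of each pair are i.i.d., because each action is chosen before the current utilities are drawn. Extend each sequence with independent samples, so that $\tilde\mu_{e,\ell}$ is defined for every $\ell$. We never use independence between pairs. Hoeffding's inequality gives, for $y\ge0$,

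$$
\Pr\big(|\tilde\mu_{e,\ell}-\mu_e|>2^{-\ell}(1+y)\big)\le2e^{-2y^2}.\tag{9}
$$

This has three consequences.

- The error has $L^8$ norm at most $C2^{-\ell}$.
- Each potential report has expected length at most $C$.
- A radius with parameter $\Lambda\ge\ln2$ is exceeded with probability at most $2e^{-16\Lambda}$, since $5\sqrt\Lambda-1\ge3\sqrt\Lambda$.

Let $\mathcal G$ be the event that all estimates computed in the public phase are within their radii. Its complement has probability at most $2MKT_i(KT_i)^{-16}$. A stage costs at most $MT_i$, so this complement contributes at most $1$ to the expected regret.

**Lemma 2.** *The public phase has at most $CK^{16}L$ exploration steps, and it cannot reach line 3 in fewer than $K^{12}$. On $\mathcal G$, line 3 gives $E\supseteq E_*$, with equality if $\Delta_{\min}>K^{-6}$.*

*Proof.* Each exploration step uses a pair with $b_e>\epsilon/M$. A given pair is used in this state at most $CLM^2/\epsilon^2$ times. This proves the upper bound. Reaching line 3 requires a real pair with $4^{\ell_e}\ge25L/\epsilon^2\ge K^{12}$.

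At that moment, on $\mathcal G$, every matching $S'$ satisfies

$$
\mu(S')+2b(S')\le(\tilde\mu+3b)(S')\le(\tilde\mu+3b)(S)\le V_*+4\epsilon.
$$

Thus $|\tilde\mu(S')-\mu(S')|\le\Delta(S')/2+2\epsilon$. Every optimal matching has estimated value at least $V_*-2\epsilon$, and no estimated value exceeds $V_*+2\epsilon$. Hence $E_*\subseteq E$.

A matching selected in line 3 has estimated value at least $V_*-6\epsilon$. Its gap is therefore at most $16\epsilon=K^{-6}$. ∎

**Lemma 3.** *In either phase, sum over its first at most $n$ exploration steps. Every real pair $e$, number $z>0$ and real player $m$ satisfy*

$$
\sum_{t:\,e\in S_t}(12b_e(t)-z)_+\le\frac Cz\ln(K+nz^2),\qquad
\sum_k\sum_{t:\,(m,k)\in S_t}b_{m,k}(t)\le C\sqrt{Kn\ln K}.
$$

*In the quiet phase, these bounds hold for every $n\ge1$.*

*Proof.* At the $s$-th use of $e$, we have $4^{-\ell_e}\le4/s$. In the quiet phase, $\Lambda_e\le\ln(8Kn/s)\le4\ln(Kn/s)$. In the public phase, $T_i\le n^2$ and Lemma 2 give

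$$
L\le2\ln(Kn/s)+2\ln s\le2\ln(Kn/s)+C\ln K+2\ln L.
$$

Hence $L\le C\ln(Kn/s)$. In both phases, therefore, $12b_e\le\rho(s):=C_1\sqrt{\ln(Kn/s)/s}$ for a universal $C_1$.

Write $\ln(Kn/s)=\ln(Kn/N)+\ln(N/s)$ and compare with an integral. For $N\le n$, this gives

$$
\sum_{s\le N}\rho(s)\le C\sqrt{N\ln(Kn/N)}.
$$

For the first claim, let $N\le n$ be the last index with $\rho(N)>z$, if one exists. If $N\ge z^{-2}$, the displayed sum is at most $C\ln(Kn/N)/z\le C\ln(K+nz^2)/z$. If $N<z^{-2}$, use $\ln(Kn/N)\le2\ln(K+nz^2)+1/(Nz^2)$.

For the second claim, let $N_k$ be the counts of player $m$, so that $\sum_kN_k\le n$. Apply Cauchy–Schwarz and $N_k\ln(Kn/N_k)\le2N_k\ln K+n/K$. ∎

For the quiet phase, define

$$
\Xi_H=\sum_{e\text{ real}}\ \sum_{\ell:\,4^\ell\le H}\Big(|\tilde\mu_{e,\ell}-\mu_e|-5\cdot2^{-\ell}\sqrt{\ln(KH/4^\ell)}\Big)_+.
$$

*Period $H$* consists of the exploration steps $H/2<t\le H$. During this period, $\Xi_H$ bounds the total amount by which the errors exceed their radii.

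**Lemma 4.** *We have $\Pr(\Xi_H>0)\le3K^{-14}$ and $\|\Xi_H\|_4\le C/\sqrt H$.*

*Proof.* By (9), each summand is positive with probability at most $2(4^\ell/(KH))^{16}$. Summing proves the first claim. By Hölder's inequality, its $L^4$ norm is at most $C2^{-\ell}(4^\ell/(KH))^2$. Minkowski's inequality proves the second. ∎

### C.2 Communication Regret

**Lemma 5.** *The expected communication regret on $\mathcal G$ is at most $CU_c$.*

*Proof.* **Part I: Public phase.** By Lemma 2, no level exceeds $C\ln(KL)$. The expected number of bits is thus at most $CMK\ln(KL)$. Each broadcast costs at most $M\lceil\log_2M\rceil$. This gives the last term of $U_c$.

Now condition on a completed public phase in which $\mathcal G$ holds. The quiet phase matters only if $n\ge K^{12}$. It has at most $CMK\ln n$ epochs, and its reports have expected total length at most $CMK\ln n$. One execution of line 5 costs at most

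$$
(1+M\lceil\log_2K\rceil)\,M\lceil\log_2M\rceil\le CK^3.
$$

**Part II: Quiet phase with $\Delta_{\min}\le K^{-6}$.** A report of length $\lambda$ takes at most $2M\lambda$ steps. Reports and line 5 together therefore cost at most $CK^5\ln n$ in expectation. Here $\chi=1$.

**Part III: Quiet phase with $\Delta_{\min}>K^{-6}$.** Now $E=E_*$, so the rest matching is optimal. A report of length $\lambda$ has at most $\lambda$ ones and at most $\lambda/M$ continuation flags equal to one. It costs at most $4\lambda$, and all reports cost at most $CMK\ln n$ in expectation. Line 5 is free unless there is a veto.

Suppose $\Xi_H=0$, and let $S$ maximize $b$ over $\mathcal S(E)$. All members of $\mathcal S(E)$ have equal value, so each such $S'$ satisfies

$$
(\tilde\mu+b)(S'\setminus S)\le(\mu+2b)(S'\setminus S)\le(\mu+2b)(S\setminus S')\le(\tilde\mu+3b)(S\setminus S').
$$

Thus a veto in period $H$ requires $\Xi_H>0$.

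It remains to control the number $r_H$ of epochs in period $H$. Every matching $S$ explored in that period satisfies

$$
b(S')\le2b(S)+\Xi_H\quad\text{for all }S'\in\mathcal S(E).
$$

This is immediate if $S$ maximizes $b$. After a veto, it follows from $(\tilde\mu+3b)(S')\le(\tilde\mu+3b)(S)$ and $\mu(S')=\mu(S)$.

If period $H$ is completed, Lemma 3 with $n=H$ gives a step in that period with $b(S)\le CK^2/\sqrt H$. Each real pair of $E$ lies in some $S'\in\mathcal S(E)$. At that step it therefore satisfies

$$
2^{-\ell_e}\le b_e\le CK^2/\sqrt H+\Xi_H.
$$

Levels in period $2H$ satisfy $2^\ell\le\sqrt{2H}$. During that period, the level of this pair thus rises at most

$$
\log_2\big(\sqrt{2H}\,2^{-\ell_e}\big)\le C(K^2+\sqrt H\,\Xi_H)
$$

times. Summing over pairs and applying Lemma 4 gives $\|r_{2H}\|_2\le CK^4$. Also $r_1\le1$.

By Cauchy–Schwarz, the expected cost of vetoes in any period is at most

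$$
CK^3\,\|r_H\|_2\,\Pr(\Xi_H>0)^{1/2}\le C.
$$

There are at most $C\ln n$ periods. ∎

### C.3 Exploration Regret

**Lemma 6.** *The expected exploration regret on $\mathcal G$ is at most $CU_e$.*

*Proof.* **Step I: Regret decomposition.** Every explored matching $S$ is admissible. On $\mathcal G$, every optimal matching $S^*$ belongs to $\mathcal S(E)$. With $\xi=\sum_e(|\tilde\mu_e-\mu_e|-b_e)_+$, inequality (2) gives

$$
\Delta(S)\le4b(S\setminus S^*)+\xi.
$$

If $S$ is suboptimal, choose $S^*$ as in Definition 1. Multiply the last inequality by three and use $2\Delta(S)\ge w(S\setminus S^*)+\Delta_{\min}$. We obtain

$$
\Delta(S)\le\sum_{e\in S}(12b_e-w_e)_++(3\xi-\Delta_{\min})_+.\tag{10}
$$

This also holds when $S$ is optimal.

**Step II: Summing the radii.** Apply the first bound of Lemma 3 to the rows in $W$, and the second to the other rows. This gives the first two terms of $U_e$.

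**Step III: Summing the violations.** On $\mathcal G$, we have $\xi=0$ in the public phase. For the quiet phase, use $(x-\delta)_+\le\min\{x,x^4/\delta^3\}$ and Lemma 4. Summing over powers of two gives

$$
\sum_{H\le2n}H\,\mathbb E(3\Xi_H-\Delta_{\min})_+
\le C\sum_{H\le2n}\min\Big\{\sqrt H,\frac1{H\Delta_{\min}^3}\Big\}
\le C\min\Big\{\sqrt n,\frac1{\Delta_{\min}}\Big\}.\qquad∎
$$

## D Proof for Theorem 3

**Step I: A random instance.** Suppose $K\ge2M$. Put $\gamma_m=\max\{\delta_m,\frac18\sqrt{K/T}\}\le1/8$. Let $A$ contain the $\lceil M/2\rceil$ players with the largest $\Psi_T(\delta_m)$.

Assign distinct arms $k_m>M$ uniformly at random to the players in $A$, and toss an independent fair coin for each of them. Set $\mu_{m,m}=\frac12+\gamma_m$ for every player. For $m\in A$ whose coin is heads, set $\mu_{m,k_m}=\frac12+2\gamma_m$. All other means are $\frac12$.

The players have distinct best arms. Hence $\Delta_m\ge\gamma_m$, and the regret is the sum of their nonnegative individual regrets.

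**Step II: One player's regret.** Fix $m\in A$, write $\gamma=\gamma_m$, and condition on the other players' assigned arms and coins. Then $k_m$ is uniform on a set $U$ of size $K-M-|A|+1\ge K/4$.

Let $P_0$ be the law of the interaction under tails, and $P_k$ its law under heads with $k_m=k$. Let $r_0$ and $r_k$ be player $m$'s expected regrets, and let $N_k$ count her pulls of arm $k$. The chain rule for relative entropy gives

$$
\mathrm{KL}(P_0,P_k)\le-\tfrac12\ln(1-16\gamma^2)\,\mathbb E_0N_k\le16\gamma^2\,\mathbb E_0N_k.
$$

Also $\gamma\sum_{k\in U}\mathbb E_0N_k\le r_0$.

The Bretagnolle–Huber inequality states that $P(G)+Q(G^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for every event $G$. Taking $G=\{N_m\le T/2\}$ yields

$$
r_0+r_k\ge\frac{\gamma T}4e^{-\mathrm{KL}(P_0,P_k)}.
$$

Put $r=r_0+|U|^{-1}\sum_{k\in U}r_k$ and $y=64\gamma r/K$. Averaging over $k$ and applying Jensen's inequality gives $ye^y\ge16T\gamma^2/K$. Since $1+ye^y\le e^{2y}$, the player's average regret is

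$$
\frac r2\ge\frac K{256\gamma}\ln\Big(1+\frac{16T\gamma^2}K\Big)\ge c\,\Psi_T(\delta_m).
$$

For the last inequality, either $\gamma=\delta_m>\sqrt{K/T}$, or $\gamma\sqrt{T/K}\in[1/8,1]$. Summing over $A$ proves (a), since some instance attains at least the average regret.

**Step III: Any number of players.** For (b), it remains to treat $K<2M$. Apply the construction with all $\delta_m=\delta$ to $\lfloor K/2\rfloor\ge M/3$ players, and give the others zero utility on every arm. Every positive gap is at least $\delta$, and Step II applies unchanged. ∎
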